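# Codeword shifting gives K-means a dimension-free guarantee on nearly log-concave data

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Gossip K-means algorithm of Fellus, Picard and Gosselin escapes local minima by moving the codeword of least squared error next to the codeword of largest squared error. It stops when the relative standard deviation (RSD) of these errors is small. We analyze this rule with exact cluster statistics, for any data density within a factor Λ of a log-concave function, assuming that each descent ends at a local minimum. Our constants C depend on Λ only, and not on the dimension D, the codebook size K or the covariance. Every local minimum is within a factor C(1+RSD²)² of the optimum. If the shifts are made along the principal axis of the receiving cluster, every local minimum reached after K or more shifts is within a factor C of the optimum. We also show that the cluster errors of an optimal codebook differ by a factor of at most CD, which is sharp in D.

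## I. INTRODUCTION

K-means codebooks are used throughout compression, image retrieval and data mining. They are usually trained by Lloyd's iteration [2], which can stall far from the optimum. When the data are spread over a network, a remedy should rely only on statistics that the nodes can aggregate.

Let $\rho$ be a probability density on $\mathbb R^D$. A codebook $\mathcal M=\{\mu_1,\dots,\mu_K\}$, $K\ge2$, has Voronoi clusters $V_k$ and errors

$$d_k=\int_{V_k}|x-\mu_k|^2\rho(x)\,dx,\qquad \mathrm{MSE}(\mathcal M)=\sum_k d_k. \tag{1}$$

We write $\mathrm{OPT}(n)$ for the least MSE achievable with $n$ codewords. The RSD is the standard deviation of the $d_k$ divided by their mean, so that

$$1+\mathrm{RSD}^2=K\sum_k d_k^2\Big/\mathrm{MSE}^2. \tag{2}$$

Fellus, Picard and Gosselin [1] aggregate the $d_k$ by gossip and use them for *codeword shifting*. Whenever the descent has converged and the RSD is above a threshold, the codeword of least error is moved next to the codeword of largest error. The rule never evaluates the cost of the deletion, and never checks that the MSE went down. In [1] it is supported by experiments.

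In this paper we ask whether this rule leads to a good codebook, and whether a small RSD certifies one. We assume throughout that

$$f\le\rho\le\Lambda f\quad\text{for some log-concave function } f. \tag{3}$$

No continuity is required. This covers all Gaussian laws ($\Lambda=1$) and all densities bounded above and away from zero on a convex body. **The letters $c,C,C_i,\varepsilon_0$ denote positive constants that depend only on $\Lambda$.** The values of $c$ and $C$ may change from line to line.

Provided that descents end at local minima, both answers are positive.

- Every local minimum has $\mathrm{MSE}\le C(1+\mathrm{RSD}^2)^2\,\mathrm{OPT}(K)$.
- After $j\ge1$ shifts along principal axes, $\mathrm{MSE}\le C\max(1,K/j)^2\,\mathrm{OPT}(K)$, from any start. Without shifts the ratio can be of order $K^2$, for every $\Lambda>1$.
- With a threshold of at least $C\sqrt D$, the algorithm stops after $O(K\log K)$ shifts in expectation, for principal or uniformly random shift directions.

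Section II reviews earlier work and the tools we use. Section III specifies the algorithm and section IV analyzes it. Section V gives examples of tightness, and section VI lists open questions.

## II. RELATED WORK

### A. Relocating codewords

The rule of [1] simplifies the enhanced LBG algorithm of Patanè and Russo [3]. Related heuristics are due to Ueda and Nakano [4] and to Fritzke [5]. We know of no earlier approximation guarantee for the rule of [1] or for its stopping test.

Constant factors are known on arbitrary data for swap-based local search [6], including sampled versions with $O(K)$ swaps [7], [8]. These methods compare the costs of candidate swaps, and their analyses depend on that comparison. They do not apply to a rule that selects both clusters from the $d_k$ alone.

Mérigot, Santambrogio and Sarrazin [9] bound the error of a Lloyd-type algorithm started from well-separated points, for the different problem in which all clusters have equal mass.

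### B. The equal-error principle

Shifting is motivated by Gersho's prediction [10] that the clusters of an optimal codebook have asymptotically equal errors. This is a theorem for regular densities on the line [11].

In higher dimension, the closest result we know is that of Graf, Luschgy and Pagès [12]. They prove that $d_k$ has order $K^{-1-2/D}$, with constants depending on the density. For laws such as the Gaussian, this is proved for clusters meeting a fixed compact set. Theorem IV.8 covers every cluster and every $K$ under (3), with the optimal dependence on $D$. The idea of comparing one insertion with one deletion is already in [12]. Theorem IV.6 goes in the converse direction, from balance to near-optimality.

### C. Log-concave densities

We write $f(A)=\int_Af$, and likewise for other densities. We use four published results.

**(F1)** If $f$ is log-concave, $0<\theta<1$ and $\theta A+(1-\theta)B\subset H$, then $f(H)\ge f(A)^\theta f(B)^{1-\theta}$. Marginals of $f$, and its restrictions to convex sets, are log-concave [13].

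**(F2)** A real log-concave variable $Z$ with mean 0 and variance 1 has density at most 1, and $\mathbb P(|Z|\ge s)\le e^{1-s}$. Hence $\|Z\|_4\le C\|Z\|_2$ for every real log-concave $Z$. If such a $Z$ is nonnegative, then $\mathbb EZ^2\le2(\mathbb EZ)^2$ [14].

**(F3)** There is an absolute constant $L$ such that every log-concave probability density $h$ on $\mathbb R^j$ satisfies $\sup h\le L^j(\det\operatorname{Cov}h)^{-1/2}$. This is the slicing theorem of Klartag and Lehec [15], which builds on a bound of Guan. See [13] for the equivalence of its versions for bodies and for densities.

**(F4)** For every $n\ge1$, a real variable $Z$ has an $n$-level quantizer with mean square error at most $C\|Z\|_3^2/n^2$. This is Pierce's lemma, in the form given in [16].

## III. CODEWORD-SHIFTING ALGORITHM

The analysis in [1] is devoted to making the network reproduce centralized K-means iterations. We start from that point and treat all aggregated quantities as exact. Set

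$$p_k=\rho(V_k),\qquad S_k=\int_{V_k}(x-\mu_k)(x-\mu_k)^T\rho(x)\,dx .$$

Thus $d_k=\operatorname{tr}S_k$. We write $\|S_k\|$ for the largest eigenvalue.

> **Algorithm 1: K-means with codeword shifting**
>
> For $j=0,1,2,\dots$
> 1. Descend from the current codebook to a stable codebook $\mathcal M_j$.
> 2. If $\mathrm{RSD}(\mathcal M_j)<\sigma_{\rm shift}$, return $\mathcal M_j$.
> 3. Choose distinct indices $k_{\min},k_{\max}$ of least and largest $d_k$, and set $\mu_{k_{\min}}\leftarrow\mu_{k_{\max}}+\eta$.

### A. Descent (step 1)

A codebook with distinct codewords is *stationary* if each cluster of positive mass has its codeword as centroid. It is *stable* if each codeword is a local minimizer of the MSE when the others are held fixed. Local minima with distinct codewords are stable, and stable codebooks are stationary. Empty clusters are allowed.

A descent consists of one Lloyd iteration followed by any moves that do not increase the MSE. Like [1], we model it as reaching a minimum, and we need only that its endpoint is stable. This is an assumption, since Lloyd's iteration can also stop at a saddle. For example, cutting the uniform unit square into $K$ equal parallel strips gives a stationary codebook with $\mathrm{RSD}=0$ and $\mathrm{MSE}\ge1/12$ (compare [9, Remark 2]).

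### B. Termination test (step 2)

Any threshold $\sigma_{\rm shift}\ge0$ is allowed. The value 0 disables the test.

### C. Shift (step 3)

Write $d_{\min}$, $d_{\max}$ and $S_{\max}$ for $d_{k_{\min}}$, $d_{k_{\max}}$ and $S_{k_{\max}}$. The small vector $\eta=|\eta|u$ is left unspecified in [1]. We consider two choices.

- A *principal* shift takes for $u$ a top eigenvector of $S_{\max}$. This matrix is one more sum over the nodes.
- A *random* shift takes a fresh uniform unit vector $u$, common to all nodes.

In both cases $|\eta|>0$ is taken small enough for Lemma IV.1 to hold.

## IV. CONVERGENCE ANALYSIS

We first estimate the effect of one shift. We then use stability to bound from below the error of any competing codebook, and finally combine the two estimates. All proofs are in Appendix A.

**Lemma IV.1** *Let $\mathcal M$ be stationary and let $u$ be a unit vector. For all small enough $|\eta|>0$, a shift in direction $u$ followed by one Lloyd iteration yields a codebook $\mathcal M^+$ with*

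$$\mathrm{MSE}(\mathcal M^+)\le \mathrm{MSE}(\mathcal M)+C_1d_{\min}-\frac{u^TS_{\max}u}{4\Lambda^2}. \tag{4}$$

Stability concerns infinitesimal moves. Through log-concavity, it also controls the mass far outside a cluster.

**Lemma IV.2** *Let $\mathcal M$ be stable and $p_k>0$. Put $\lambda_k=\|S_k\|/p_k$ and $G(x)=|x-\mu_k|^2-\min_{l\ne k}|x-\mu_l|^2$. Then*

$$\forall s\ge0,\qquad f(\{G\le s\})\le C\,p_k\,e^{C_2s/\lambda_k}.$$

For a matrix $\Sigma$ with eigenvalues $\sigma_1^2\ge\dots\ge\sigma_D^2>0$ and for $t>0$, define

$$T(t)=\sum_i\min(\sigma_i^2,t),\qquad \nu(t)=\prod_i\max\big(1,\sigma_i/\sqrt t\big). \tag{5}$$

These are the distortion and the codebook size in Gaussian reverse water-filling. The next lemma is a small-ball estimate of the kind proved by Paouris [17] and Bizeul [18]. We derive the form we need from (F3).

**Lemma IV.3** *Let $h$ be a log-concave probability density with $\operatorname{Cov}h\succeq\Sigma$, and let $0<t\le\sigma_1^2$. Put $C_0=\sqrt{2\pi e}\,L$. Every ball $B$ of radius $\varepsilon\sqrt{T(t)}$ satisfies*

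$$h(B)\le (C_0\varepsilon)^{T(t)/t}\big/\nu(t).$$

The growth allowed by Lemma IV.2 and the decay given by Lemma IV.3 are both exponential in the effective rank $d_k/\|S_k\|$. For small $\varepsilon$ the decay wins, which removes the dimension from the following bound.

**Lemma IV.4** *Let $\mathcal M$ be stable. For all $\delta>0$, $n\ge1$ and $0<\varepsilon\le\varepsilon_0$,*

$$\mathrm{OPT}(n)\ge\varepsilon^2\Big(\tfrac34\sum_{k:\,d_k\le\delta}d_k-C\varepsilon n\delta\Big).$$

The algorithm selects a cluster by the trace of $S_k$, whereas a principal shift gains only a multiple of $\|S_k\|$. These can differ by a factor $D$. The last lemma compares them through the global shape of the data.

**Lemma IV.5** *Let $\Sigma$ be the covariance of $\bar f=f/\int f$. Let $S$ be the matrix $S_k$ of a cluster of positive mass in a stationary codebook. There is $t\in(0,\sigma_1^2]$ such that*

$$\|S\|=\frac{\Lambda t}{\nu(t)}\qquad\text{and}\qquad \operatorname{tr}S\le \frac{C\,T(t)}{\nu(4t)}.$$

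We can now say what the termination test certifies.

**Theorem IV.6** *Assume (3). Let $\mathcal M$ be stable and put $K_{\rm eff}=K/(1+\mathrm{RSD}^2)$. For all $n\ge1$,*

$$\mathrm{MSE}(\mathcal M)\le C\max(1,n/K_{\rm eff})^2\,\mathrm{OPT}(n).$$

*In particular, any codebook returned by Algorithm 1 has $\mathrm{MSE}\le C(1+\sigma_{\rm shift}^2)^2\,\mathrm{OPT}(K)$.*

Up to a constant, a stable codebook is therefore as good as an optimal one with $\lceil K_{\rm eff}\rceil$ codewords. Our main result concerns the shifts themselves.

**Theorem IV.7** *Assume (3), and run Algorithm 1 with principal shifts from any initial codebook. Every stable codebook $\mathcal M_j$ that it reaches, $j\ge1$, satisfies*

$$\mathrm{MSE}(\mathcal M_j)\le C\max(1,K/j)^2\,\mathrm{OPT}(K).$$

Thus one may disable the test and stop after $K$ shifts. No shift has to be rejected or undone.

**Theorem IV.8** *Assume (3).*

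*(i) If $\sigma_{\rm shift}\ge C\sqrt D$, then Algorithm 1, with principal or random shifts, performs $j$ or more shifts with probability at most $CK^2e^{-j/K}$. This holds even if the descents only reach stationary codebooks.*

*(ii) Every optimal codebook satisfies $d_{\max}\le CD\,d_{\min}$.*

## V. EXAMPLES

Both constructions are verified in Appendix B.

### A. Descent alone does not suffice

**Proposition V.1** *For every $\Lambda>1$ and $K\ge2$, some density on $\mathbb R$ satisfying (3) has a strict local minimum with*

$$\mathrm{MSE}\ge cK^2\,\mathrm{OPT}(K)\ge c(1+\mathrm{RSD}^2)^2\,\mathrm{OPT}(K).$$

Since $1+\mathrm{RSD}^2\le K$, the exponent 2 in Theorem IV.6 cannot be lowered when $\Lambda>1$.

### B. Optimal codebooks can be unbalanced

**Proposition V.2** *For every $D\ge2$, there are a Gaussian law on $\mathbb R^D$ and a size $K$ for which every optimal codebook has $d_{\max}\ge cD\,d_{\min}$, with $c$ absolute.*

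## VI. CONCLUSION

For densities within a bounded factor of a log-concave one, and descents that end at stable codebooks, the selection rule of [1] reaches a constant-factor approximation in $K$ principal shifts. Its stopping test is a valid certificate. Neither guarantee depends on the dimension.

Our constants are not optimized, and we have not treated finite samples or gossip errors. We also do not know whether a threshold independent of $D$ guarantees termination. Proposition V.2 shows that $d_{\max}/d_{\min}$ can grow with $D$ at the optimum, but it does not show that the RSD can.

## APPENDIX A: PROOFS

We write $E=\mathrm{MSE}(\mathcal M)$ and $r_k^2=d_k/p_k$, and we drop the index when one cluster is fixed. Since $\int f\le1$, we have $\rho\le\Lambda\bar f$. Except in subsections C and D, coordinates are taken along the principal axes of $\bar f$, with variances $\sigma_i^2$. We put $\Theta=\sum_i\sigma_i^2$ and let $\bar x$ be the mean of $\bar f$.

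### A. Proof of Lemma IV.1 (effect of one shift)

*Deletion.* Consider the cluster $V$ of index $k_{\min}$. If $p=0$, deleting its codeword costs nothing. Assume $p>0$, and put the codeword at the origin.

We first show that $1-p\ge c$. We may suppose $p\ge1/2$. By (F2), $\rho(|x_i|\le\sigma_i/(8\Lambda))\le1/4$ for each $i$, so $d_{\min}\ge c\Theta$. For any other cluster, the centroid property, Cauchy–Schwarz and (F2) give

$$d_{\min}\le d_l\le\int_{V_l}|x-\bar x|^2\rho\le C\sqrt{1-p}\;\Theta .$$

The claim follows.

Let $2b$ be the distance to the nearest other codeword, so that $\{|x|\le b\}\subset V$. We show that $b\le Cr$, and may suppose $b\ge12r$. Let $B=\{|x|<b/8\}$. Markov's inequality gives $\rho(V\setminus B)\le64pr^2/b^2\le p/2$. Therefore

$$f(V\setminus B)\le\kappa f(B),\qquad\kappa=128\Lambda r^2/b^2 .$$

For $j\ge0$, let $A_j=\{2^jb\le|x|<2^{j+1}b\}$ and $\theta=2^{-j-2}$. Then $\theta A_j+(1-\theta)B\subset V\setminus B$, so (F1) gives $f(A_j)\le\kappa^{1/\theta}f(B)$. Summing over $j$,

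$$c\le1-p\le\Lambda\sum_{j\ge0}\kappa^{2^{j+2}} .$$

Thus $\kappa\ge c$, that is, $b\le Cr$. Assigning all of $V$ to the nearest other codeword raises the error by $4b^2p\le C_1d_{\min}$.

*Insertion.* Let $\mu=\mu_{k_{\max}}$, and let $V'\supset V_{k_{\max}}$ be its cluster after the deletion. Put $v=u\cdot(x-\mu)$. As $|\eta|\to0$, the clusters of $\mu+\eta$ and $\mu$ converge almost everywhere to the convex sets $V_\pm=V'\cap\{\pm v>0\}$. The other clusters converge to those left by the deletion.

The MSE after a Lloyd iteration is at most the cost of the new partition with any choice of representatives. Keep the other codewords, and represent $V_\pm$ by $\mu+s_\pm u$, where $s_\pm$ is the $\rho$-mean of $v$ on $V_\pm$. By dominated convergence, the limiting gain on each half of positive mass is

$$\frac{\big(\int_{V_\pm}|v|\rho\big)^2}{\rho(V_\pm)}\ge\frac{\big(\int_{V_\pm}|v|f\big)^2}{\Lambda f(V_\pm)}\ge\frac1{2\Lambda^2}\int_{V_\pm}v^2\rho, \tag{6}$$

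using (F1) and (F2). The total is at least $u^TS_{\max}u/(2\Lambda^2)>0$, which gives (4) for small $|\eta|$. ∎

### B. Proof of Lemma IV.2 (mass around a stable cluster)

Put $\mu_k=0$. The function $G=\max_{l\ne k}(2x\cdot\mu_l-|\mu_l|^2)$ is convex, and $V=\{G\le0\}$. Let $u$ be a top eigenvector of $S$ and let $v=u\cdot x$.

Under $\rho$ conditioned on $V$, the variable $v$ has mean 0 and variance $\lambda$. This conditional law is within a factor $\Lambda$ of a log-concave one, so $\mathbb Ev^4\le C\lambda^2$. Hölder's inequality gives $\mathbb Ev_+=\mathbb Ev_-\ge c\sqrt\lambda$. By the Paley–Zygmund inequality, there is $a=c\sqrt\lambda$ such that

$$f(V\cap\{\pm v\ge2a\})\ge cp. \tag{7}$$

Move the codeword to $-\varepsilon u$, and put $\Delta=2\varepsilon v+\varepsilon^2$. The error of a point of $V$ changes by $\Delta-(\Delta+G)_+$. The error of any other point does not increase. Stability thus gives, for small $\varepsilon>0$,

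$$\int_V(\Delta+G)_+\,\rho\le\int_V\Delta\,\rho=\varepsilon^2p .$$

Let $\Phi(s)=f(\{G\le s,\ v\ge a\})$. Since $\Delta+G\ge\varepsilon a$ on $\{-\varepsilon a<G\le0,\ v\ge a\}$, we obtain

$$\Phi(0)-\Phi(-\varepsilon a)\le\varepsilon p/a .$$

By (F1), $\log\Phi$ is concave. By (7), its left derivative at 0 is at most $p/(a^2\Phi(0))\le C_2/\lambda$. Hence $\Phi(s)\le pe^{C_2s/\lambda}$ for $s\ge0$.

The midpoint of a point of $\{G\le s,\ v\ge0\}$ and a point of $V\cap\{v\ge2a\}$ lies in $\{G\le s/2,\ v\ge a\}$. So (F1) and (7) give

$$cp\cdot f(\{G\le s,\ v\ge0\})\le\Phi(s/2)^2\le p^2e^{C_2s/\lambda}.$$

Replacing $u$ by $-u$ handles the half-space $v\le0$. ∎

### C. Proof of Lemma IV.3 (small balls)

Use the eigenbasis of $\Sigma$, with the origin at the center of $B$. Put $s_i=\min(\sigma_i^2,t)$, $s_{D+1}=0$ and $m=T(t)/t$. Define

$$\theta_j=(s_j-s_{j+1})/t,\qquad Q_j(x)=\sum_{i\le j}x_i^2/s_i .$$

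Then $\sum_j\theta_j=1$, $\sum_jj\theta_j=m$ and $\sum_j\theta_jQ_j=|x|^2/t$.

By (F3), the marginal of $h$ on the first $j$ coordinates is at most $L^j/(\sigma_1\cdots\sigma_j)$. If $\theta_j>0$, these coordinates include all those with $\sigma_i^2\ge t$. For such $j$ and any $a>0$, a Gaussian integral gives

$$\int e^{-aQ_j}h\le\big(L\sqrt{\pi/a}\big)^j\big/\nu(t).$$

Hölder's inequality with weights $\theta_j$ yields

$$\int e^{-a|x|^2/t}h\le\big(L\sqrt{\pi/a}\big)^m\big/\nu(t).$$

Take $a=1/(2\varepsilon^2)$. The exponential is then at least $e^{-m/2}$ on $B$. ∎

### D. Proof of Lemma IV.4 (error of a competing codebook)

We first prove a local bound. If $p_k>0$, $\varepsilon\le\varepsilon_0$, and a ball $B$ of radius $\varepsilon r_k$ meets $\{|x-\mu_k|\le2r_k\}$, then

$$\rho(B)\le C\varepsilon p_k. \tag{8}$$

Put $m=r^2/\lambda\ge1$, $\beta=2C_2/\lambda$ and $\tilde f=fe^{-\beta G_+}$. The function $\tilde f$ is log-concave, and Lemma IV.2 gives

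$$\int\tilde f=\int_0^\infty\beta e^{-\beta s}f(\{G\le s\})\,ds\le Cp .$$

So $h=\tilde f/\int\tilde f$ is at least $c\rho/p$ on $V$. Since $\mu_k$ is the centroid of $V$, it follows that $\operatorname{Cov}h\succeq cS/p$. Lemma IV.3, with $\Sigma=cS/p$ and $t=\|\Sigma\|$, gives $h(B)\le(C\varepsilon)^m$.

For $\varepsilon\le1$ we have $G\le|x-\mu_k|^2\le16m\lambda$ on $B$. Consequently

$$\rho(B)\le\Lambda e^{32C_2m}\,Cp\,(C\varepsilon)^m\le p\,(C_3\varepsilon)^m$$

for some $C_3\ge1$. This proves (8) with $\varepsilon_0=1/C_3$.

Now consider the clusters with $0<d_k\le\delta$. Call $V_k\cap\{|x-\mu_k|\le2r_k\}$ the *core* of $V_k$. It has mass at least $3p_k/4$. Let $\omega$ be the measure with density $r_k^2\rho$ on each of these cores, and zero elsewhere. Its total mass is at least $\frac34\sum_{d_k\le\delta}d_k$.

Say that $y$ *serves* a point $x$ of the $k$-th core if $|x-y|\le\varepsilon r_k$. Given $y$, choose $k$ with the largest $r_k$ among the cores containing a point served by $y$, if there are any. All points served by $y$ lie in the ball with center $y$ and radius $\varepsilon r_k$, and $\omega\le r_k^2\rho$ on them. By (8), their $\omega$-mass is at most $C\varepsilon p_kr_k^2\le C\varepsilon\delta$.

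Thus $n$ codewords serve a set of $\omega$-mass at most $C\varepsilon n\delta$. An unserved point of the $k$-th core has squared error greater than $\varepsilon^2r_k^2$. Integrating over the unserved points proves the lemma. ∎

### E. Proof of Lemma IV.5 (trace versus top eigenvalue)

Put $\bar x=0$, and let $V$ be the cluster and $\mu$ its centroid. The centroid property gives $\|S\|\le\Lambda\sigma_1^2$. On $(0,\sigma_1^2]$, the function $t/\nu(t)$ increases continuously from 0 to $\sigma_1^2$. This determines $t$.

Let $J$ be the number of indices with $\sigma_i^2\ge4t$. Put $n=\nu(4t)$, $T=T(t)$ and $\tau=\sum_{i>J}\sigma_i^2$. Then

$$Jt\le T,\qquad\tau\le4T,\qquad\nu(t)\ge2^Jn .$$

If $J=0$, then $n=1$ and $\operatorname{tr}S\le\Lambda\tau$, as required. Otherwise write $x=(x',x'')$ with $x'\in\mathbb R^J$, and put $b^2=Jt2^{-J}\le T$. We have

$$\int_V|x'-\mu'|^2\rho\le J\|S\|\le\Lambda b^2/n. \tag{9}$$

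This settles the case $J=D$. For $J<D$, set $\zeta=|x'-\mu'|/b$ and $\xi=|x''|/\sqrt\tau$. The rest of the trace is at most $\tau\int_V\xi^2\rho$, so it suffices to show that $\int_V\xi^2\rho\le C/n$.

Let $\psi(x')=\min(1,\zeta^{-J-1})$. Checking the cases $\xi\le\zeta$, $\zeta\le1$ and $1<\zeta<\xi$ gives

$$\xi^2\le\zeta^2+(\xi^2+\xi^{J+3})\,\psi. \tag{10}$$

By (9), $\int_V\zeta^2\rho\le\Lambda/n$. We bound the other terms over the whole space.

Fix $i>J$ and let $Z=x_i/\sigma_i$. Let $h_\pm$ be the log-concave probability densities proportional to $e^{\pm Z/2}\bar f$. Their normalizing constants are at most $C$ by (F2). So $h_\pm\ge c\bar f$ on $\{|Z|\le2\}$, a set of $\bar f$-mass at least $3/4$.

By (F2) again, a linear form of unit $\bar f$-variance falls in any interval of length $1/2$ with probability at most $1/2$. Its variance under $h_\pm$ is therefore at least $c$. Hence $\operatorname{Cov}h_\pm\succeq c\Sigma$, and (F3) bounds the $x'$-marginal of $h_\pm$ by $C^J/(\sigma_1\cdots\sigma_J)$.

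For $q\ge2$ we have $|Z|^q\le(2q)^q(e^{Z/2}+e^{-Z/2})$. Also, $\xi^2$ is a convex combination of the $(x_i/\sigma_i)^2$, $i>J$. Jensen's inequality then gives

$$\int\xi^q\psi\,\bar f\le\frac{(2q)^qC^J}{\sigma_1\cdots\sigma_J}\int_{\mathbb R^J}\psi .$$

The last integral is $J+1$ times the volume of a ball of radius $b$ in $\mathbb R^J$. It is thus at most $C^Jt^{J/2}2^{-J^2/2}$. Since $\sigma_1\cdots\sigma_J=(4t)^{J/2}n$, we get, for $2\le q\le J+3$,

$$\int\xi^q\psi\,\rho\le\frac{\Lambda\,(2J+6)^{J+3}\,C^J\,2^{-J^2/2}}{n}.$$

The numerator is bounded uniformly in $J$. Together with (10), this completes the proof. ∎

### F. Proof of Theorem IV.6 (the test is a certificate)

By (2), $\sum_kd_k^2=E^2/K_{\rm eff}$. For $\delta=2E/K_{\rm eff}$, the clusters with $d_k>\delta$ have total error at most $\sum_kd_k^2/\delta=E/2$. Lemma IV.4 gives

$$\mathrm{OPT}(n)\ge\varepsilon^2E\big(\tfrac38-C\varepsilon n/K_{\rm eff}\big).$$

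Take $\varepsilon=c\min(1,K_{\rm eff}/n)$ with $c$ small. ∎

### G. Proof of Theorem IV.7 (K shifts suffice)

Let $\mathcal M$ be stable and $\gamma=\|S_{\max}\|$. We claim that

$$E\le C\max(1,K\gamma/E)^2\,\mathrm{OPT}(K). \tag{11}$$

Take $t$ from Lemma IV.5 applied to $S_{\max}$. Put $T=T(t)$ and $m=T/t\ge1$.

*Upper bound on $E$.* Quantize each coordinate with $\sigma_i^2\ge4t$ using $\lfloor\sigma_i/(2\sqrt t)\rfloor$ levels, and replace the other coordinates by their $\bar f$-means. This product codebook has $n\le\nu(4t)$ codewords. Its MSE is at most $CT$, by (F2), (F4) and $\rho\le\Lambda\bar f$. Lemma IV.4 with $\delta=d_{\max}$ and $\varepsilon=\varepsilon_0$, followed by Lemma IV.5, gives

$$E\le C\big(\mathrm{OPT}(n)+nd_{\max}\big)\le CT .$$

*Lower bound on $\mathrm{OPT}(K)$.* Suppose $C_0\varepsilon\le1/e$. By Lemma IV.3 applied to $\bar f$, a ball of radius $\varepsilon\sqrt T$ has $\rho$-mass at most

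$$\frac{\Lambda(C_0\varepsilon)^m}{\nu(t)}=m(C_0\varepsilon)^m\frac\gamma T\le C_0\varepsilon\frac\gamma T,$$

because $m\le e^{m-1}$. Take $\varepsilon=\min(1,T/(K\gamma))/(eC_0)$. Then $K$ such balls have mass at most $1/e$, so $\mathrm{OPT}(K)\ge\varepsilon^2T/2$. As $T\ge cE$, this proves (11).

*Iteration.* Let $X_j=\mathrm{MSE}(\mathcal M_j)/\mathrm{OPT}(K)$. Since $d_{\min}\le E/K$, inequality (4) always gives $X_{j+1}\le(1+C_1)X_j$.

If $X_j>C_4$, with $C_4$ large, then (11) gives $\gamma\ge c\sqrt{X_j}\,E/K$ at $\mathcal M_j$. The gain in (4) is then at least twice the deletion cost, so

$$X_{j+1}\le X_j\big(1-c\sqrt{X_j}/K\big),\qquad\text{and hence}\qquad X_{j+1}^{-1/2}\ge X_j^{-1/2}+\frac c{2K}.$$

Fix $j\ge1$. If $X_0,\dots,X_{j-1}$ all exceed $C_4$, then $X_j\le(2K/(cj))^2$. Otherwise, let $i<j$ be the last index with $X_i\le C_4$. The sequence decreases from index $i+1$ to index $j$, so $X_j\le(1+C_1)C_4$. ∎

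### H. Proof of Theorem IV.8 (termination and balance)

(i) By (2), $1+\mathrm{RSD}^2\le Kd_{\max}/E$. So a shift occurs only if $d_{\max}\ge\sigma_{\rm shift}^2E/K$. For both kinds of shift, $\mathbb E[u^TS_{\max}u]\ge d_{\max}/D$. If $\sigma_{\rm shift}^2\ge4\Lambda^2(C_1+1)D$, then by (4) the next MSE has conditional expectation at most $(1-1/K)E$. Since no MSE is below $\mathrm{OPT}(K)$, induction gives

$$\mathrm{OPT}(K)\cdot\mathbb P(j\text{ or more shifts})\le(1-1/K)^j\,\mathrm{MSE}(\mathcal M_0).$$

Stationarity gives $\mathrm{MSE}(\mathcal M_0)\le\Lambda\Theta$. Lemma IV.3, with $t=\sigma_1^2$ and $\varepsilon=1/(2\Lambda C_0K)$, shows that $K$ balls of radius $\varepsilon\sqrt\Theta$ have $\rho$-mass at most $1/2$. Thus $\mathrm{OPT}(K)\ge c\Theta/K^2$, and (i) follows.

(ii) An optimal codebook is stationary, and a principal shift cannot improve it. So (4) gives $d_{\max}/D\le\|S_{\max}\|\le4\Lambda^2C_1d_{\min}$. ∎

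## APPENDIX B: VERIFICATION OF THE EXAMPLES

### A. Proof of Proposition V.1

Let $\varepsilon=\min(1,(\Lambda-1)/13)$ and $q=1+\varepsilon$. Put $\mu_k=q^k$ and $a_k=\varepsilon q^{k-1}/2$. The intervals $I_k=[\mu_k-a_k,\mu_k+a_{k+1}]$, $1\le k\le K$, meet at the midpoints between codewords. Let $\rho$ be proportional to the function $w$ that vanishes outside their union and is given on $I_k$ by

$$w=1+\varepsilon\,\mathbf 1_{[\mu_k-a_k/2,\ \mu_k+a_k/2]}+4(q^2-1)\,\mathbf 1_{[\mu_k-a_k/2,\ \mu_k]} .$$

Then $1\le w\le\Lambda$ on the support. The three terms have first moments $(q^2-1)a_k^2/2$, $0$ and $-(q^2-1)a_k^2/2$ about $\mu_k$. So the codebook is stationary.

Since $w=1$ near the midpoints, the Hessian of the MSE is a positive multiple of the quadratic form

$$\sum_kw(I_k)z_k^2-\sum_{k<K}\frac{a_{k+1}}2(z_k+z_{k+1})^2\ \ge\ \sum_k\big(w(I_k)-|I_k|\big)z_k^2 .$$

This form is positive definite, so the codebook is a strict local minimum.

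Let $\ell$ be the length of the support. As $|I_K|\ge c\ell$, the MSE is at least $c\ell^2$. Equally spaced codewords give $\mathrm{OPT}(K)\le\ell^2/K^2$. ∎

### B. Proof of Proposition V.2

Fix $D$ and let $n\to\infty$. Let $\rho$ be the centered Gaussian law with covariance $\operatorname{diag}(1,n^{-2},\dots,n^{-2})$.

Quantizing only the first coordinate gives $\mathrm{OPT}(n)\le(D+C)/n^2$. For a Gaussian law, the Shannon lower bound [19] reads $\mathrm{OPT}(K)\ge D(\det\operatorname{Cov}\rho)^{1/D}K^{-2/D}$. Therefore

$$\mathrm{OPT}(2n)\ge D\,4^{-1/D}/n^2\ge(D-\ln4)/n^2 .$$

So some $K\in[n,2n)$ has $\mathrm{OPT}(K)-\mathrm{OPT}(K+1)\le C/n^3$. Take an optimal codebook of this size. The insertion estimate (6) applies to any of its clusters, and gives $\|S_k\|\le C/n^3$ for all $k$. The total error in the first coordinate is thus at most $C_5/n^2$.

Choose $s$ with $\rho(x_1\ge s+1)=2C_5/n^2$. Some codeword $\mu_k$ must have first coordinate at least $s$, since otherwise that error bound would fail. As $s=O(\sqrt{\log n})$,

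$$p_k\le\rho(x_1\ge s-1)+\|S_k\|\le n^{-2+o(1)} .$$

The centroid property and Hölder's inequality give, for large $n$,

$$d_k\le\|S_k\|+\int_{V_k}\sum_{i\ge2}x_i^2\,\rho\le Cn^{-3}+CDn^{-2}p_k^{3/4}\le 2Cn^{-3}.$$

On the other hand, $d_{\max}\ge\mathrm{OPT}(2n)/(2n)\ge D/(4n^3)$. ∎
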